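# From Entropy to Joint Schedules in Next-Token Prediction: Why the Memory Exponent Is One

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a language model under a learning-rate and batch-size schedule is well fitted by a forcing term plus a convolution of injected noise with a memory kernel. Wang, Liu and Chen (2026) found that the fitted kernel has exponent \(q_{\mathcal K}\approx1\) on every corpus they tried. In the least-squares theory behind the fit, this value is an exceptional boundary between two phases.

We derive both the law and the exponent for next-token prediction with frozen features, without assuming a power-law spectrum. First, for softmax cross-entropy with arbitrary bounded features, the forcing–memory law is asymptotically exact, uniformly over joint schedules with a small peak learning rate. Second, for a model with one parameter vector per context suffix, every stationary ergodic source with conditional probabilities bounded below has a memory kernel of order \(1/v\) at age \(v\). Under a continuity and non-lattice condition the kernel is asymptotic to \(G/(4hv)\). Here \(h\) is the entropy rate and \(G\) is the probability that two independent continuations of a context differ. The forcing exponent, in contrast, depends on the source, and we characterize it. In the regime observed for language models, linear decay to zero is then optimal for the actual loss, including the leading constant.

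## 1 Introduction

Schedule-aware scaling laws predict a whole loss curve from the learning rates \(\eta_s\) and batch sizes \(B_s\) (Luo et al., 2025; Li et al., 2025). Wang, Liu and Chen (2026) write such a law in terms of intrinsic time \(T=\sum_s\eta_s\) and the ratio \(r=B/\eta\):

\[
\text{excess loss}\;\approx\;F(T)+\int_0^T\frac{k(T-u)}{r(u)}\,du,
\qquad F(T)\propto T^{-q_{\mathcal F}},\quad k(v)\propto v^{-q_{\mathcal K}}. \tag{1}
\]

They derive (1) for Gaussian least squares, where the spectrum can produce any \(q_{\mathcal K}\in(0,2)\). They then fit it to language models and obtain \(q_{\mathcal K}=1.017\), \(0.952\) and \(0.995\) on three corpora, always with \(q_{\mathcal F}<1\). The value \(q_{\mathcal K}=1\) separates their long-memory and integrable-memory regimes, and their schedule theorem excludes it.

Two problems remain. The first is *validity*: why should a law derived from a quadratic loss govern cross-entropy training that starts far from the optimum? The second is *universality*: why should unrelated corpora all land on one critical line?

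We answer both for models whose features are fixed during training. The reason for universality is a conservation law. Every context has a suffix of probability about \(\lambda\), for every small \(\lambda\). The suffixes at each frequency scale therefore carry the same total probability, whatever the source is. We show that the trace of the Fisher information inherits this equal division among scales, and this forces \(q_{\mathcal K}=1\).

### 1.1 Contributions and findings

- **The law holds for cross-entropy.** Theorem 1 proves (1) for discrete-time SGD on a softmax model, with coefficient one on both terms. The error bound is dimension-free and depends on the horizon only through its logarithm.

- **The memory exponent is universal.** Theorem 2 gives \(k(v)\asymp1/(1+v)\) for the suffix model on every non-null ergodic source, and identifies the amplitude \(G/(4h)\). Proposition 3 extends the exponent to any feature map that can store tables of \(j\)-grams at subexponential cost.

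- **The forcing exponent is not universal.** Theorem 4 gives an if-and-only-if criterion for \(F(T)\asymp T^{-q}\) with \(0<q<1\), stated in terms of the source alone. Proposition 5 realizes a dense set of such exponents.

- **Linear decay is optimal.** Theorem 7 determines the best loss at a given data budget up to a factor \(1+o(1)\). It also gives the extra data needed by other schedule shapes, a factor that does not depend on the source.

### 1.2 Related work

**Schedule laws for least squares.** Forcing–memory descriptions were developed by Paquette et al. (2024), Li et al. (2025) and Wang, Liu and Chen (2026). Bordelon and Mori (2026) and Li et al. (2026) optimize schedules under them. All use the square loss and take the spectral decay as an input. The Cauchy–Schwarz step in Theorem 7 is the ratio-control argument of Wang, Liu and Chen.

**Cross-entropy dynamics.** Linearizing SGD at the optimum is classical in fixed dimension (Polyak and Juditsky, 1992). Here the iterates need not approach the optimum in parameter space. Tsiolis et al. (2026) prove scaling laws for multiclass logistic regression in a regime where SGD tracks the population dynamics. Kühn et al. (2026) analyze Gaussian inputs with hard labels in a thermodynamic limit. We know of no earlier asymptotically exact, dimension-free law for cross-entropy under general joint schedules.

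**Convex last-iterate bounds.** A kernel of shape \(1/v\) appears in worst-case upper bounds for convex SGD, for which linear decay is optimal (Defazio et al., 2023; Zamani and Glineur, 2023). Schaipp et al. (2025) observed that these bounds track language-model loss curves surprisingly well. Our a priori estimate is a version of these bounds. Theorems 1 and 2 show that next-token prediction attains the shape of their noise term for every source in our class.

**Power laws from language statistics.** Hutter (2021), Michaud et al. (2023) and Kunstner and Bach (2025) assume Zipf-type frequencies. Cagnetta et al. (2026) predict data exponents from measured power laws in text. That random text obeys a Zipf law goes back to Miller (1957), and the trees we use are those of Tunstall (1967). Kigami and Lapidus (1993) obtained eigenvalue asymptotics from renewal equations. Our renewal argument adapts the proof in Feller (1971) to a setting like that of Lalley (1989).

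## 2 Problem setup and loss dynamics

### 2.1 Softmax models trained by online SGD

A sample consists of a context \(x\) and a token \(y\) from an alphabet of size \(V\ge2\). Let \(p(x)\) be the conditional law of \(y\), and assume \(p_a(x)\ge\rho>0\) for every token \(a\). Let \(\sigma\) be the softmax map, and let \(\mathbb R^V_0\) be the space of vectors whose coordinates sum to zero. The logits are

\[
f_\theta(x)=f_0(x)+\Phi(x)\theta,\qquad \|\Phi(x)\|_{\rm op}^2\le n. \tag{2}
\]

Here \(n\ge1\), the parameter \(\theta\) lies in a separable Hilbert space, and \(\Phi(x)\) maps that space into \(\mathbb R_0^V\). This covers any network with bounded Jacobian, linearized at a checkpoint. The excess cross-entropy is

\[
\mathcal E(\theta)=\mathbb E_x\,\mathrm{KL}\big(p(x)\,\|\,\sigma(f_\theta(x))\big),
\]

and we assume \(\mathcal E(0)<\infty\).

Fix a deterministic schedule \(\eta_s>0\), \(B_s\in\mathbb N\). Starting from \(\theta_0=0\) and drawing fresh independent samples, SGD updates

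\[
\theta_{s+1}=\theta_s-\frac{\eta_s}{B_s}\sum_{i=1}^{B_s}\Phi(x_s^i)^*\big(\sigma(f_{\theta_s}(x_s^i))-\mathbf e_{y_s^i}\big).
\]

Put \(T_t=\sum_{s<t}\eta_s\), set \(r(u)=B_s/\eta_s\) on \([T_s,T_{s+1})\), and write \(R_t=\mathbb E\,\mathcal E(\theta_t)\).

### 2.2 Forcing, memory, and the cross-entropy law

Let \(\bar\theta(u)\) be the gradient flow of \(\mathcal E\) started at \(0\), and let \(S(p)=\operatorname{diag}(p)-pp^\top\). Define the forcing, the Fisher operator and the memory kernel by

\[
F(u)=\mathcal E(\bar\theta(u)),\qquad
H=\mathbb E_x\,\Phi(x)^*S(p(x))\Phi(x),\qquad
k(v)=\tfrac12\operatorname{tr}\big(H^2e^{-2vH}\big).
\]

None of them depends on the schedule. We measure errors against

\[
A(u)=\min_\theta\Big\{\mathcal E(\theta)+\frac{\|\theta\|^2}{2(1+u)}\Big\},
\]

which has the same order as \(F(u)\) in the application below.

**Theorem 1 (Forcing–memory law for cross-entropy).** *There is an absolute constant \(C\) with the following property. Suppose \(\eta_s\le\eta\le1/n\) for all \(s<t\), and \(T=T_t\ge1\). Put*
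\[
\ell=\log\frac{e(1+T)}{\eta},\qquad \delta=C\,(n\ell/\rho)^C\,\eta^{1/8}.
\]
*Then*
\[
\Big|R_t-F(T)-\int_0^T\frac{k(T-u)}{r(u)}\,du\Big|
\le\delta\Big[A(T)+\int_0^T\frac{du}{r(u)(1+T-u)}\Big].
\]

The schedule need not be monotone or smooth. The forcing is the full nonlinear loss of gradient flow, and only the noise is linearized.

## 3 When does next-token prediction produce power laws?

### 3.1 Sources and the suffix model

Let the text be a stationary process. The context \(x=(x_1,x_2,\dots)\) is its past, with \(x_1\) the most recent token, and \(y\) is the next token. Words are written in the same order, so a suffix of the text is a word that begins \(x\). Let \(P(w)\) be the probability that \(x\) begins with \(w\). Let \(h\) be the entropy rate in nats, so that the expected cross-entropy is \(h+R_t\). Put

\[
G=\mathbb E_x\big[1-|p(x)|^2\big]=\mathbb E_x\operatorname{tr}S(p(x)).
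\]

**Assumption 1 (Non-null ergodic source).** The source is ergodic, and \(P(aw),P(wa)\ge\rho P(w)\) for all words \(w\) and tokens \(a\).

Any stationary ergodic source satisfies this once each token is independently resampled uniformly with probability \(V\rho\). No mixing rate is required. A second assumption is used only for the pointwise constant.

**Assumption 2 (Continuity and non-lattice condition).** As \(j\to\infty\),
\[
\varepsilon_j:=\sup_{u,z,\,|w|\ge j}\Big|\log\frac{P(uwz)P(w)}{P(uw)P(wz)}\Big|\longrightarrow0 .
\]
The limits \(\Lambda(w)=\lim_i\log[P(w^i)/P(w^{i+1})]\), which then exist, generate a dense subgroup of \(\mathbb R\).

The first condition holds, for example, for Markov chains of any order with positive transition probabilities. The second excludes cases such as uniform independent tokens, whose spectrum is geometric.

The **suffix model** is the maximum-entropy \(n\)-gram model (see Rosenfeld, 1996). It has a vector \(\theta_w\in\mathbb R^V_0\) for each word with \(|w|<n\), and

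\[
f_\theta(x)=\sum_{j=0}^{n-1}\theta_{x_1\cdots x_j}.
\]

It satisfies (2) with the same \(n\), and its features do not depend on the source. We take \(n\ge n_0(\rho)\) and call \(v\le e^{\rho n/2}\) the *window*. Constants in \(\asymp\) and \(\lesssim\) depend only on the source.

### 3.2 The memory exponent is universal

**Theorem 2 (Universal memory).** *Under Assumption 1, the following hold for the suffix model, uniformly in \(n\) and in \(v\) within the window.*

1. *\(k(v)\asymp1/(1+v)\), with constants depending only on \(\rho\).*
2. *\(\int_0^vk(u)\,du\sim\dfrac{G}{4h}\log v\) as \(v\to\infty\).*
3. *If Assumption 2 also holds, then \(k(v)\sim\dfrac{G}{4hv}\) as \(v\to\infty\).*

The exponent does not rely on the exact form of the features. Say that a model of the form (2) *stores tables at rate \(\chi\ge0\)* if there is a constant \(C_0\) such that, for every \(j\) and every table \((c_w)_{|w|=j}\) in \(\mathbb R^V_0\), some \(\theta\) satisfies

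\[
\Phi(x)\theta=c_{x_1\cdots x_j}\ \text{ for all }x,\qquad \|\theta\|^2\le C_0e^{\chi j}\sum_w|c_w|^2 .
\]

**Proposition 3 (Other feature maps).** *Under Assumption 1, a model that stores tables at rate \(\chi\) satisfies*
\[
v^{-1-2\chi/h-o(1)}\le k(v)\le n/v\qquad(v\to\infty).
\]
*If it stores tables at every positive rate, then \(k(v)=v^{-1+o(1)}\).*

For instance, suffix features of all lengths, with weight \(1/(1+j)\) on length \(j\), store tables at every positive rate. This remains true after arbitrary further bounded features are added.

### 3.3 The forcing exponent depends on the source

For \(v\ge1\), let \(w_v(x)\) be the shortest word that begins \(x\) and has probability at most \(1/v\). The predictive information lying beyond that word is

\[
\mathcal I(v)=\mathbb E_x\,\mathrm{KL}\big(p(x)\,\big\|\,\mathbb E[p\mid w_v(x)]\big).
\]

**Theorem 4 (Criterion for power-law forcing).** *Under Assumption 1, let \(0<q<1\). The following are equivalent.*

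1. *\(\mathcal I(T)\asymp T^{-q}\) for \(T\ge1\).*
2. *In the suffix model, \(F(T)\asymp T^{-q}\) uniformly in \(n\) and in \(T\ge1\) within the window.*

*In that case \(A(T)\asymp T^{-q}\) on the same range.*

**Proposition 5 (A dense set of forcing exponents).** *For \(2^{-1/2}<\tau<1\) and \(0<\beta<(1-\tau)/\tau\), consider the stationary source on \(\{\pm1\}\) with*
\[
p_y(x)=\tfrac12\Big(1+y\beta\sum_{j\ge1}\tau^jx_j\Big).
\]
*It satisfies Assumption 1, and it satisfies Assumption 2 for all but countably many \(\beta\). Moreover \(\mathcal I(T)\asymp T^{-q}\) for some \(q\in(0,1)\), and \(q\to\log_2(\tau^{-2})\) as \(\beta\to0\).*

The influence of past tokens in this example decays exponentially, yet both components of the loss follow power laws.

## 4 How joint schedules determine the observed loss

### 4.1 Schedule response

By Theorems 2 and 4, the error bracket in Theorem 1 has the same order as the main term. This gives the following.

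**Corollary 6 (The fitted law).** *Suppose Assumption 1 holds and \(\mathcal I(T)\asymp T^{-q}\) with \(0<q<1\). For the suffix model, uniformly over schedules with \(T\ge1\) in the window and \(\delta\) below a source-dependent constant,*
\[
R_t=(1+O(\delta))\Big[F(T)+\int_0^T\frac{k(T-u)}{r(u)}\,du\Big]
\asymp T^{-q}+\int_0^T\frac{du}{r(u)(1+T-u)}.
\]

Thus \(q_{\mathcal K}=1\) and \(q_{\mathcal F}=q<1\). This is the \(\mathrm{LM}_1/\mathrm{IM}_1\) boundary on which Wang, Liu and Chen locate language models empirically. The corollary also proves, for this model, the collapse they observe: schedules with the same \(T\) and the same ratio path have asymptotically equal loss.

### 4.2 Optimal schedules and sharp data rates

Given a budget of \(D\) samples, take \(n=\lceil2\log D/\rho\rceil\). Call a schedule *admissible* if \(\sum_sB_s\le D\), \(T\ge1\), and \(\eta_s\le(\log D)^{-C_1}\). Here \(C_1\) is a constant large enough that \(\delta\to0\). For \(J>0\) put

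\[
\mathcal R_J(D)=\min_{1\le T\le D}\Big\{F(T)+\frac J4\cdot\frac Gh\cdot\frac TD\Big\}.
\]

A *shape* is a continuous function \(\zeta\) on \([0,1]\) with \(\zeta(s)\asymp(1-s)^c\) for some \(c>0\). Define

\[
\bar\zeta(s)=\int_s^1\zeta,\qquad J(\zeta)=\frac1{\bar\zeta(0)}\int_0^1\frac{\zeta(s)^2}{\bar\zeta(s)}\,ds .
\]

**Theorem 7 (Linear decay is optimal).** *Suppose Assumptions 1 and 2 hold and \(\mathcal I(T)\asymp T^{-q}\) with \(0<q<1\). Let \(D\to\infty\) in the suffix model.*

1. *The infimum of \(R_t\) over admissible joint schedules is \((1+o(1))\mathcal R_4(D)\asymp D^{-q/(1+q)}\).*
2. *Fix \(\epsilon>0\) and a shape \(\zeta\). Use a constant batch size \(B\le D^{q/(1+q)-\epsilon}\), with \(t=\lfloor D/B\rfloor\) and \(\eta_s\propto\zeta(s/t)\). With the best admissible peak learning rate, \(R_t=(1+o(1))\mathcal R_{J(\zeta)}(D)\).*

*Linear decay, \(\zeta(s)=1-s\), has \(J=4\) and attains the optimum.*

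For the same model, a shape \(\zeta\) therefore needs asymptotically \(J(\zeta)/4\) times as many samples as linear decay to reach a given loss.

| Shape | \(J(\zeta)\) | Data relative to linear decay |
|---|---|---|
| Linear decay to zero | \(4\) | \(1\) |
| Cosine decay to zero | \(\int_0^\pi\frac{(1-\cos u)^2}{u-\sin u}\,du\) | \(\approx1.06\) |
| Constant, then linear cooldown over a fraction \(c\) | \(\frac{2+\log(2/c-1)}{1-c/2}\) | \(\approx1.17\) at \(c=0.2\) |

## 5 Conclusion and discussion

In next-token prediction with suffix features, the forcing exponent records how much predictive information lies in rare contexts. The memory exponent is fixed at one by conservation of probability, and the entropy rate sets its amplitude. This offers an explanation for the agreement of fitted memory exponents across corpora, for the accuracy of convex last-iterate bounds, and for the empirical success of linear decay to zero (Bergsma et al., 2025).

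The results have three limits. The features are frozen and the optimizer is plain SGD, so nothing is proved for fully trained transformers or for Adam. The peak learning rate must be polynomially small in \(n\ell/\rho\). The constants depend on \(\rho\), so the bounds are asymptotic and give no numerical guarantee at realistic vocabulary sizes.

## Organization of the appendices

Appendix A proves Theorem 1 and uses no structure of the contexts. Appendix B treats memory and Appendix C treats forcing. Appendix D combines them to optimize the schedule.

## A Proof of the cross-entropy law

We subtract a linear noise process from SGD and show by convexity that the remainder stays close to gradient flow.

In this appendix, \(X\lessapprox Y\) means \(X\le C(n\ell/\rho)^CY\) for an absolute constant \(C\). Note that \(V\le1/\rho\). Expectations are over the training data and an independent test context \(x\), which is often suppressed.

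### A.1 Preliminaries

For fixed \(x\), write \(p=p(x)\), \(S=S(p)\) and \(\Delta(f)=\mathrm{KL}(p\,\|\,\sigma(f))\). The function \(\Delta\) is convex, with gradient \(\sigma(f)-p\) and Hessian \(S(\sigma(f))\preceq I\). Pinsker's inequality and smoothness give

\[
|\sigma(f)-p|^2\le2\Delta(f),\qquad \Delta(f+z)\le2\Delta(f)+|z|^2, \tag{A.1}
\]
\[
|\sigma(f)-\sigma(g)|^2\le4\big[\Delta(f)+\Delta(g)-2\Delta(\tfrac{f+g}2)\big]. \tag{A.2}
\]

Since \(\|S(p')-S(p)\|\le3|p'-p|\), we also have

\[
|\sigma(f+z)-\sigma(f)-Sz|\le3|z|\big(|z|+|\sigma(f)-p|\big). \tag{A.3}
\]

With \(t^f_a=\log(p_a/\sigma(f)_a)\),

\[
\Delta(f)=\sum_ap_a\big(e^{-t^f_a}-1+t^f_a\big)\ge\frac\rho3\sum_a\min\{|t^f_a|^2,|t^f_a|\}.
\]

If \(f-g\in\mathbb R^V_0\), then \(f-g\) is the orthogonal projection of \(t^g-t^f\) onto \(\mathbb R^V_0\). Hence

\[
|f-g|\lessapprox\sqrt{\Delta(f)+\Delta(g)}+\Delta(f)+\Delta(g). \tag{A.4}
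\]

The identity \(z^\top Sz=\min_c\sum_ap_a(z_a-c)^2\) gives \(\rho I\preceq S\preceq I\) on \(\mathbb R^V_0\). Also \(\operatorname{tr}S\le1\). Therefore

\[
\rho\,\mathbb E\,\Phi^*\Phi\preceq H\preceq\mathbb E\,\Phi^*\Phi,\qquad
\operatorname{tr}H\le n,\qquad
\|He^{-2vH}\|\le\frac{2n}{1+v}. \tag{A.5}
\]

In particular \(k(v)\le n^2/(1+v)\).

The function \(\mathcal E\) is convex and \(n\)-smooth, and every sample gradient has norm at most \(\sqrt{2n}\). We use two standard facts about convex gradient flow: \(F\) is convex and nonincreasing, and

\[
F(u+v)\le\mathcal E(Y)+\frac{\|Y-\bar\theta(u)\|^2}{2v}\qquad\text{for every }Y. \tag{A.6}
\]

This gives \(F(u)\le2A(u)\) for \(u\ge1\). For \(u\le1\), (A.1) gives \(F(u)\le\mathcal E(0)\le4nA(u)\).

For \(0\le u\le T\) define

\[
M(u)=\sum_{s:\,T_{s+1}\le u}\frac{\eta_s^2/B_s}{1+u-T_{s+1}},\qquad \Xi(u)=A(u)+M(u).
\]

Then \(M(u)\le2\eta\ell\), and \(\Xi(u)\le2\Xi(u')\) whenever \(u\le u'\le u+1\). We have \(A(u)\le A(T)(1+T)/(1+u)\), and

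\[
\int_0^v\frac{du}{(1+u)(1+v-u)}=\frac{2\log(1+v)}{2+v}.
\]

Applying this identity to the bound on \(A\) and to each term of \(M\) yields

\[
\int_0^T\frac{\Xi(u)}{1+T-u}\,du\le2\ell\,\Xi(T). \tag{A.7}
\]

### A.2 An a priori bound

Write \(\theta_{s+1}=\theta_s^+-\eta_s\xi_s\), where \(\theta^+=\theta-\eta_s\nabla\mathcal E(\theta)\). The noise \(\xi_s\) is conditionally centered, with \(\mathbb E\|\xi_s\|^2\le2n/B_s\). The Moreau envelope

\[
\mathcal M_v(\theta)=\min_Y\Big\{\mathcal E(Y)+\frac{\|\theta-Y\|^2}{2v}\Big\}
\]

is \((1/v)\)-smooth.

Since \(\eta_s\le1/n\), the gradient step satisfies, for every \(Y\),

\[
2\eta_s[\mathcal E(\theta^+)-\mathcal E(Y)]\le\|\theta-Y\|^2-\|\theta^+-Y\|^2 .
\]

Test \(\mathcal M_v(\theta^+)\) at \((vY+\eta_s\theta^+)/(v+\eta_s)\). Convexity gives

\[
\mathcal M_v(\theta^+)\le\mathcal E(Y)+\frac{\eta_s[\mathcal E(\theta^+)-\mathcal E(Y)]+\frac12\|\theta^+-Y\|^2}{v+\eta_s}
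\le\mathcal E(Y)+\frac{\|\theta-Y\|^2}{2(v+\eta_s)}.
\]

Minimizing over \(Y\) and adding the noise,

\[
\mathbb E\,\mathcal M_v(\theta_{s+1})\le\mathbb E\,\mathcal M_{v+\eta_s}(\theta_s)+\frac{n\eta_s^2}{B_sv}.
\]

Iterating gives \(\mathbb E\,\mathcal M_1(\theta_s)\le A(T_s)+nM(T_s)\). By (A.1), \(\mathcal E\le2n\mathcal M_1\). Thus

\[
\mathbb E\,\mathcal E(\theta_s)\lessapprox\Xi(T_s). \tag{A.8}
\]

Put \(\epsilon=\eta^{1/4}\). If \(\epsilon>1/4\), the theorem follows from (A.8) and the bounds on \(F\) and \(k\) above. From now on \(\epsilon\le1/4\).

### A.3 The linear noise process

Define

\[
Z(u)=-\sum_{s:\,T_{s+1}\le u}\eta_se^{-(u-T_{s+1})H}\xi_s,\qquad z=\Phi(x)Z(u).
\]

Fix \(u\) and \(x\). Each coordinate \(z_a\) is a sum of martingale differences, one per training sample, each bounded by \(3n\eta\). The conditional covariance of one sample gradient is at most \(2\mathbb E\,\Phi^*\Phi\preceq2H/\rho\). By (A.5), the conditional variances sum to at most \(\nu=4n^2M(u)/\rho\).

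Let \(\omega=3n\sqrt{\eta\ell/\rho}\). The increments are at most \(\omega\), and \(\nu\le\omega^2\). The inequality \(e^w\le1+w+w^2\) for \(|w|\le1\) gives \(\mathbb Ee^{\pm z_a/\omega}\le e^{\nu/\omega^2}\). Hence

\[
\mathbb E[\cosh(z_a/\omega)-1]\le2\nu/\omega^2 .
\]

Put \(b=20\sqrt V\,\omega\ell\), so that \(b\lessapprox\sqrt\eta\). If \(|z|>b\), the largest coordinate of \(z\) exceeds \(20\omega\ell\) in absolute value. On that event, for \(j=1,2,3\),

\[
|z|^j\le C(\sqrt V\omega)^je^{-10\ell}\sum_a[\cosh(z_a/\omega)-1].
\]

Since \(\omega^{-1}\le e^{\ell}\) and \(e^{-\ell}\le\eta/(1+T)\), we conclude that

\[
\mathbb E|z|^2\lessapprox M(u),\qquad
\mathbb E\big[|z|^j\mathbf 1_{|z|>b}\big]\lessapprox\frac{\eta M(u)}{1+T}\quad(j=1,2,3). \tag{A.9}
\]

### A.4 The remainder is a perturbed gradient flow

For \(u\in[T_s,T_{s+1})\) set

\[
U(u)=\theta_s-(u-T_s)\nabla\mathcal E(\theta_s)-Z(u).
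\]

The jumps cancel, so \(U\) is continuous, with \(U(0)=0\) and \(U(T)=\theta_t-Z(T)\). Between grid points,

\[
U'=-\nabla\mathcal E(U)-\mathbb E_x\Phi^*e,\qquad e=\sigma(f_{\theta_s})-\sigma(f_U)-Sz .
\]

Here \(f_{\theta_s}=f_U+z+d\), where \(d=(u-T_s)\Phi\nabla\mathcal E(\theta_s)\) satisfies

\[
|d|\le\sqrt2\,n\eta\min\{1,\sqrt{\mathcal E(\theta_s)}\}.
\]

By (A.1), (A.8) and (A.9),

\[
\mathbb E\,\mathcal E(U(u))\lessapprox\Xi(u). \tag{A.10}
\]

**Lemma A.1.** *Let \(Y\) be any function of the training data with \(\|U(u)-Y\|\lessapprox T\) almost surely. Then*
\[
\mathbb E\,|e|\,|f_{U(u)}-f_Y|\lessapprox\sqrt\eta\,\big(\Xi(u)+\mathbb E\,\mathcal E(Y)\big).
\]

*Proof.* On \(\{|z|\le b\}\), (A.3) gives \(|e|\le|d|+3b(|z|+|\sigma(f_U)-p|)\). This yields two bounds:

\[
|e|\lessapprox\sqrt\eta,\qquad
|e|\lessapprox\sqrt\eta\,\Big(\sqrt{\mathcal E(\theta_s)}+|z|+\sqrt{\Delta(f_U)}\Big).
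\]

Multiply the linear terms of (A.4) by the first bound and its square-root term by the second. We get

\[
|e|\,|f_U-f_Y|\lessapprox\sqrt\eta\,\big(\mathcal E(\theta_s)+|z|^2+\Delta(f_U)+\Delta(f_Y)\big).
\]

The expectation of this is controlled by (A.8)–(A.10).

On \(\{|z|>b\}\) we have \(|e|\le2|z|+|d|\le3|z|\) and \(|f_U-f_Y|\lessapprox T\). By (A.9), this event contributes \(\lessapprox\eta M(u)\). ∎

Both \(\|U\|\) and \(\|\bar\theta\|\) are at most \(C\sqrt n\,T\), so the lemma applies to \(Y=\bar\theta(u)\). Monotonicity of \(\nabla\mathcal E\) gives

\[
\tfrac12\tfrac d{du}\|U-\bar\theta\|^2\le\mathbb E_x|e|\,|f_U-f_{\bar\theta}|.
\]

Integrating and using (A.7),

\[
\mathbb E\|U(u)-\bar\theta(u)\|^2\lessapprox\epsilon^2\,T\,\Xi(T)\qquad(u\le T). \tag{A.11}
\]

### A.5 From parameter distance to the terminal loss

For \(u\in[(1-\epsilon)T,T]\), let \(v=\epsilon+T-u\), and let \(Y\) be the minimizer in \(\mathcal M_v(U(u))\). Then

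\[
\nabla\mathcal M_v(U)=\nabla\mathcal E(Y)=\frac{U-Y}v,\qquad
\partial_v\mathcal M_v(U)=-\tfrac12\|\nabla\mathcal E(Y)\|^2 .
\]

Monotonicity gives \(\langle\nabla\mathcal E(U),\nabla\mathcal E(Y)\rangle\ge\|\nabla\mathcal E(Y)\|^2\). Consequently

\[
\frac d{du}\mathcal M_{\epsilon+T-u}(U(u))\le\frac{\mathbb E_x|e|\,|f_U-f_Y|}{\epsilon+T-u}.
\]

Lemma A.1 applies because \(\|U-Y\|\le v\sqrt{2n}\), and we have \(\mathcal E(Y)\le\mathcal E(U)\). Moreover

\[
\int_0^T\frac{\Xi(u)}{\epsilon+T-u}\,du\lessapprox\Xi(T),
\]

by (A.7) on \([0,T-1]\) and by \(\Xi(u)\le2\Xi(T)\) on \([T-1,T]\). So the expected increase of the envelope over the interval is \(\lessapprox\epsilon^2\Xi(T)\).

At the left endpoint, test the envelope at \(\bar\theta((1-\epsilon)T)\) and use (A.11). At the right endpoint, convexity and smoothness give

\[
\mathcal E(U)\le\mathcal M_\epsilon(U)+\tfrac\epsilon2\|\nabla\mathcal E(U)\|^2\le\mathcal M_\epsilon(U)+\epsilon n\,\mathcal E(U).
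\]

With (A.10), this proves

\[
\mathbb E\,\mathcal E(U(T))-F((1-\epsilon)T)\lessapprox\epsilon\,\Xi(T).
\]

In the other direction, (A.6) and (A.11) give

\[
F((1+\epsilon)T)-\mathbb E\,\mathcal E(Y)\lessapprox\epsilon\,\Xi(T)
\]

both for \(Y=U(T)\) and for \(Y=(U(T)+\bar\theta(T))/2\). Convexity of \(F\) gives

\[
F((1-\epsilon)T)-F((1+\epsilon)T)\le2\epsilon T\,|F'(3T/4)|\le8\epsilon F(T/2)\lessapprox\epsilon\,\Xi(T).
\]

Combining these bounds with (A.2), we obtain at time \(T\)

\[
|\mathbb E\,\mathcal E(U)-F(T)|+\mathbb E|\sigma(f_U)-\sigma(f_{\bar\theta})|^2\lessapprox\epsilon\,\Xi(T). \tag{A.12}
\]

### A.6 Assembling the loss

Expand \(\Delta(f_U+z)\) at time \(T\), using the integrated form of (A.3):

\[
R_t=\mathbb E\,\mathcal E(U)+\mathbb E\langle\sigma(f_U)-p,z\rangle+\tfrac12\mathbb E\langle Z,HZ\rangle
+O\big(\mathbb E|z|^2(|z|+|\sigma(f_U)-p|)\big).
\]

Splitting at \(|z|=b\) and using (A.9) and (A.10) shows that the last term is \(\lessapprox\sqrt\eta\,\Xi(T)\).

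Since \(Z\) has mean zero and \(\bar\theta\) is deterministic, the second term equals \(\mathbb E\langle\sigma(f_U)-\sigma(f_{\bar\theta}),z\rangle\). By (A.9), (A.12) and Cauchy–Schwarz, its absolute value is \(\lessapprox\eta^{1/8}\Xi(T)\).

By the law of total variance, the conditional covariance of \(\xi_s\) is \((H+\Gamma_s)/B_s\). Here \(\Gamma_s\) is the covariance over \(x\) of \(\Phi^*(\sigma(f_{\theta_s})-p)\), so \(\operatorname{tr}\Gamma_s\le2n\,\mathcal E(\theta_s)\). Therefore

\[
\tfrac12\mathbb E\langle Z,HZ\rangle=\sum_{s<t}\frac{\eta_s^2}{B_s}\Big[k(T-T_{s+1})+\tfrac12\mathbb E\operatorname{tr}\big(He^{-2(T-T_{s+1})H}\Gamma_s\big)\Big].
\]

The terms containing \(\Gamma_s\) total \(\lessapprox\eta\,\Xi(T)\), by (A.5), (A.8) and (A.7). Since \(e^{-2n\eta}k(v)\le k(v+\eta)\le k(v)\), the remaining sum differs from \(\int_0^Tk(T-u)\,du/r(u)\) by \(\lessapprox\eta M(T)\).

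Finally, \(M(T)\le2\int_0^Tdu/[r(u)(1+T-u)]\). Together with (A.12), this proves Theorem 1. ∎

## B Proofs of the memory laws

### B.1 The spectrum at one frequency scale

Let \(\mathcal C_v\) be the set of values of \(w_v\). These words partition the contexts, and their probabilities lie in \((\rho/v,1/v]\). Thus \(v\le|\mathcal C_v|\le v/\rho\).

The words with \(P(w)>1/v\) are the internal nodes of the full tree with leaves \(\mathcal C_v\), so there are at most \(v/\rho\) of them. Since \(P(wa)\le(1-\rho)P(w)\), we have \(|w_v(x)|\le1+(\log v)/\rho\).

Let \(1_w\) be the indicator that \(x\) begins with \(w\), and let \(K_n=\sum_{|w|<n}1_w\otimes1_w\) act on \(L^2(P)\). The nonzero spectrum of \(H\) is that of

\[
\widetilde H_n=S^{1/2}(K_n\otimes I)S^{1/2}\quad\text{on }L^2(P;\mathbb R^V_0),
\]

where \(S\) denotes multiplication by \(S(p(x))\).

The words extending \(\mathcal C_v\) by exactly \(i\) tokens have disjoint supports and probabilities at most \((1-\rho)^i/v\). Summing over \(i\) gives

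\[
\Big\|\sum_{P(w)\le1/v}1_w\otimes1_w\Big\|\le\frac1{\rho v}. \tag{B.1}
\]

Hence \(\widetilde H_n\) is the sum of two positive operators. The first, \(H_{\rm top}\), comes from the words with \(P(w)>1/v\) and has rank at most \(m=\lceil Vv/\rho\rceil\). The second has norm at most \(1/(\rho v)\).

If all words of \(\mathcal C_v\) are shorter than \(n\), then \(K_n\) dominates the sum over \(\mathcal C_v\). That sum has at least \(v\) eigenvalues above \(\rho/v\). Using (A.5), we obtain

\[
\lambda_j(H)\le\frac{C_\rho}j\ \text{ for all }j,\qquad
\lambda_j(H)\ge\frac{\rho^2}j\ \text{ if }1+\frac{\log j}\rho<n. \tag{B.2}
\]

The upper bound also holds for \(\widetilde H_\infty\).

**Proof of Theorem 2, part 1.** By (B.2),

\[
k(v)\le\sum_j\min\{C_\rho^2/j^2,\,v^{-2}\}\lesssim\frac1{1+v}.
\]

For \(v\ge1\) in the window, the indices \(C_\rho v\le j\le2C_\rho v+1\) satisfy \(c_\rho/v\le\lambda_j\le1/v\), provided \(n\ge n_0(\rho)\). They contribute \(\gtrsim1/v\) to \(k(v)\). For \(v<1\), use monotonicity of \(k\). ∎

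**Proof of Theorem 2, part 2.** Use \(\lambda e^{-2v\lambda}\le1/v\) for \(j\le m\), and (B.2) for \(j>m\):

\[
4\int_0^vk=\sum_j\lambda_j(1-e^{-2v\lambda_j})=\sum_{j\le m}\lambda_j+O(1).
\]

By Weyl's inequalities, the last sum lies between \(\operatorname{tr}H_{\rm top}\) and \(\operatorname{tr}H_{\rm top}+m/(\rho v)\). Exactly \(|w_v(x)|\) words that begin \(x\) have probability above \(1/v\). Therefore

\[
4\int_0^vk=\mathbb E_x\big[\,|w_v(x)|\operatorname{tr}S(p(x))\big]+O(1).
\]

The Shannon–McMillan–Breiman theorem, applied to the reversed process, states that \(-j^{-1}\log P(x_1\cdots x_j)\to h\) almost surely. Thus \(|w_v(x)|/\log v\to1/h\). This ratio is bounded for \(v\ge2\), and dominated convergence finishes the proof. ∎

### B.2 The pointwise constant

For a positive compact operator \(K\), put \(g_v(K)=v\operatorname{tr}(K^2e^{-2vK})\). Then \(g_v(H)=2vk(v)\) and \(g_v(cK)=c\,g_{cv}(K)\).

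**Lemma B.1.** *Suppose \(\lambda_j(K),\lambda_j(K')\le C_0/j\), and let \(0<\epsilon\le1\). With constants depending only on \(C_0\), we have \(g_v(K)\le C\), and \(|g_v(K)-g_v(K')|\) is at most*

- *(a) \(C\epsilon\), if \(e^{-\epsilon}\lambda_j(K)\le\lambda_j(K')\le e^\epsilon\lambda_j(K)\) for all \(j\);*
- *(b) \(m/v\), if \(K-K'\) is positive and has rank at most \(m\);*
- *(c) \(Cv\epsilon\log(2/\epsilon)\), if \(\|K-K'\|\le\epsilon\).*

*Proof.* Let \(\phi(\lambda)=v\lambda^2e^{-2v\lambda}\). Both \(\phi(\lambda)\) and \(|\lambda\phi'(\lambda)|\) are at most \(Cv\min\{\lambda^2,v^{-2}\}\). Summing over \(j\) gives the bound on \(g_v\) and (a).

In (b), the two eigenvalue counting functions differ by at most \(m\), and \(\phi\) has total variation at most \(1/v\).

In (c), \(|\phi'(\lambda)|\le2v\lambda\), and the \(j\)-th eigenvalues differ by at most \(\min\{\epsilon,C_0/j\}\). ∎

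**Proof of Theorem 2, part 3.**

*Step 1: a renewal equation.* For a word \(b\), let \(P_b(z)=P(bz)/P(b)\). If \(b\) and \(b'\) share their last \(j\) letters, Assumption 2 gives

\[
e^{-2\varepsilon_j}P_b\le P_{b'}\le e^{2\varepsilon_j}P_b. \tag{B.3}
\]

So \(P_b\) extends continuously to the compact space \(\Omega\) of left-infinite words. The extension satisfies (B.3), the bound \(P_b(za)\ge\rho P_b(z)\), and the chain rule \(P_b(az)=P_b(a)P_{ba}(z)\).

Let \(K^b=\sum_w1_w\otimes1_w\) act on \(L^2(P_b)\), and set \(\psi(b,s)=g_{e^s}(K^b)\). The proof of (B.2) gives \(\lambda_j(K^b)\le C/j\). The nonzero eigenvalues of \(K^b\) are those of the quadratic form \(c\mapsto\mathbb E_{P_b}(\sum_wc_w1_w)^2\), which is monotone in the measure. By (B.3), Lemma B.1(a) and the scaling identity for \(g_v\), the function \(\psi\) is bounded and uniformly continuous on \(\Omega\times\mathbb R\).

Deleting the empty word is a rank-one change that turns \(K^b\) into \(\bigoplus_aP_b(a)K^{ba}\). Lemma B.1(b) gives

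\[
\psi(b,s)=\sum_aP_b(a)\,\psi\big(ba,\,s+\log P_b(a)\big)+O(e^{-s}). \tag{B.4}
\]

*Step 2: the extreme values are attained by constant limits.* Let \(\mathcal L\) be the set of locally uniform limits of \(\psi(\cdot,\cdot+s_i)\) with \(s_i\to\infty\). By Arzelà–Ascoli it is nonempty and compact, and it is invariant under translation in \(s\). Its members satisfy (B.4) with no error term.

Let \(c_+\) be the largest value taken by a member of \(\mathcal L\), say \(\varphi(b_0,0)=c_+\). The weights in (B.4) are positive. So for any member, the set where it equals \(c_+\) is preserved by the maps

\[
(b,s)\mapsto(bz,\,s+\log P_b(z)),\qquad z\text{ a word}. \tag{B.5}
\]

Fix \(L\ge1\). By Assumption 2, there are nonempty words \(w_1,\dots,w_d\) and an integer \(N\) such that the sums \(\sum_li_l\Lambda(w_l)\), over integers \(|i_l|\le N\), are \(1/L\)-dense in \([-L,L]\). Take

\[
z=w_1^{\,i+i_1}\cdots w_d^{\,i+i_d},\qquad i\to\infty .
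\]

Then \(b_0z\) converges to the periodic word with period \(w_d\). By the chain rule and (B.3),

\[
-\log P_{b_0}(z)=\kappa_i+\sum_li_l\Lambda(w_l)+o(1),
\]

where \(\kappa_i\) is the value at \(i_1=\dots=i_d=0\). Hence a limit of the translates \(\varphi(\cdot,\cdot-\kappa_i)\) equals \(c_+\) at that periodic word for a \(1/L\)-dense set of \(s\in[-L,L]\).

Let \(L\to\infty\) and use compactness of \(\mathcal L\times\Omega\). Some member of \(\mathcal L\) equals \(c_+\) on a whole line \(\{b_*\}\times\mathbb R\). The words \(b_*z\) are dense in \(\Omega\), so by (B.5) this member is constant. Thus the constant \(c_+\) belongs to \(\mathcal L\). The same argument applies to the smallest value \(c_-\).

*Step 3: the two constants agree.* Draw \(b\in\Omega\) from the stationary law and a letter \(a\) from \(P_b\). Then \(ba\) has the same law as \(b\). Put \(\iota=-\log P_b(a)\), which is bounded and positive, and define

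\[
Q(s)=\mathbb E\int_{s-\iota}^s\psi(ba,s')\,ds' .
\]

By (B.4),

\[
Q'(s)=\mathbb E\psi(b,s)-\mathbb E\psi(ba,s-\iota)=O(e^{-s}).
\]

So \(Q\) converges. By Step 2, its limit equals both \(c_+\mathbb E\iota\) and \(c_-\mathbb E\iota\). Hence \(c_+=c_-=:c_*\), and \(\psi(b,s)\to c_*\) for every \(b\).

*Step 4: return to the Fisher operator.* Fix a large \(j\), and delete from \(\widetilde H_\infty\) the words shorter than \(j\). This finite-rank change leaves a direct sum over the words \(w\) of length \(j\).

On contexts beginning with \(w\), the vector \(p(x)\) is coordinatewise within a factor \(e^{\pm\varepsilon_j}\) of \(p^w_a=P(aw)/P(w)\). By the variational identity preceding (A.5), the same holds for \(S(p(x))\) and \(S(p^w)\) as quadratic forms. Choose \(b_w\in\Omega\) ending in \(w\). By (B.3), the eigenvalues of the direct sum are within a factor \(e^{\pm3\varepsilon_j}\) of those of

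\[
\bigoplus_{|w|=j}P(w)\,K^{b_w}\otimes S(p^w).
\]

By Step 3 and the scaling identity, \(g_v\) of this operator tends to \(c_*\sum_wP(w)\operatorname{tr}S(p^w)\). Apply Lemma B.1(a) and (b), and let \(j\to\infty\). This gives \(g_v(\widetilde H_\infty)\to c_*G\).

Finally, \(\|\widetilde H_\infty-\widetilde H_n\|\le e^{-\rho n}/\rho\). By Lemma B.1(c), \(2vk(v)\to c_*G\) as \(v\to\infty\) within the window. Comparison with part 2 gives \(c_*=1/(2h)\). ∎

### B.3 Proof of Proposition 3

The upper bound follows from \(\operatorname{tr}H\le n\) and \(\lambda e^{-2v\lambda}\le1/v\).

For the lower bound, fix \(0<\epsilon<h\) and put \(j=\lceil\log(4nv)/(h-\epsilon)\rceil\). Call a word of length \(j\) typical if its probability lies in \([e^{-(h+\epsilon)j},e^{-(h-\epsilon)j}]\). For large \(v\), the typical words have total probability at least \(1/2\), by Shannon–McMillan–Breiman. So there are at least \(2nv\) of them.

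For a table \(c\) supported on typical words, the least-norm parameter \(\theta\) storing \(c\) depends linearly and injectively on \(c\). By (A.5),

\[
\langle\theta,H\theta\rangle\ge\rho\sum_wP(w)|c_w|^2\ge\mu\|\theta\|^2,\qquad
\mu=\rho\,C_0^{-1}e^{-(h+\epsilon+\chi)j}.
\]

Thus at least \(2nv\) eigenvalues of \(H\) are at least \(\mu\). Since \(\operatorname{tr}H\le n\), at most \(nv\) of them exceed \(1/v\). Hence

\[
k(v)\ge\tfrac12e^{-2}nv\,\mu^2\ge c\,v^{1-2(h+\epsilon+\chi)/(h-\epsilon)},
\]

with \(c>0\) independent of \(v\). Let \(\epsilon\to0\). ∎

## C Proofs of the forcing laws

### C.1 Proof of Theorem 4

*A lower bound on \(A\).* Given \(\theta\), let \(\theta'\) keep only the coordinates with \(P(w)>1/T\). Then \(f_{\theta'}\) is a function of \(w_T\), so \(\mathcal E(\theta')\ge\mathcal I(T)\). By (A.1) and (B.1),

\[
\mathcal E(\theta')\le2\mathcal E(\theta)+\frac{\|\theta\|^2}{\rho T}.
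\]

Therefore

\[
\mathcal I(T)\lesssim A(T)\qquad\text{for all }T\ge1. \tag{C.1}
\]

*An approximating parameter.* Let \(f^*(x)\) be the projection of \(\log p(x)\) onto \(\mathbb R^V_0\), and put \(f^*_w=\mathbb E[f^*\mid x\text{ begins with }w]\). The logarithm is \(1/\rho\)-Lipschitz on \([\rho,1]\). Orthogonality of martingale differences and Pinsker's inequality give

\[
\sum_{P(w)\le1/v}\ \sum_aP(wa)|f^*_{wa}-f^*_w|^2=\mathbb E|f^*-f^*_{w_v}|^2\le\frac{2\,\mathcal I(v)}{\rho^2}. \tag{C.2}
\]

For \(T\) in the window, define a parameter \(\theta^T\) as follows. Set \(\theta^T_\emptyset=f^*_\emptyset\). Set \(\theta^T_{wa}=f^*_{wa}-f^*_w\) whenever \(P(w)>1/T\). Set all other coordinates to zero. Its logits are \(f^*_{w_T}\), so \(\mathcal E(\theta^T)\lesssim\mathcal I(T)\).

Group the words \(w\) by \(2^{-j-1}<P(w)\le2^{-j}\), and apply (C.2) with \(v=2^j\) to each group. This gives

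\[
\|\theta^T\|^2\lesssim1+\sum_{1\le2^j<T}2^j\,\mathcal I(2^j).
\]

*Transfer of the power law.* If \(\mathcal I(T)\lesssim T^{-q}\), then \(\|\theta^T\|^2\lesssim T^{1-q}\). For \(T\) in the window and every \(L\ge1\),

\[
F(LT)\le2A(LT)\lesssim\mathcal I(T)+T^{-q}/L. \tag{C.3}
\]

Conversely, suppose \(F(T)\lesssim T^{-q}\) in the window. Since \(\|\bar\theta(u+v)-\bar\theta(u)\|^2\le vF(u)\), a dyadic sum gives \(\|\bar\theta(T)\|^2\lesssim T^{1-q}\). By (C.1),

\[
\mathcal I(LT)\lesssim A(LT)\lesssim F(T)+T^{-q}/L. \tag{C.4}
\]

Taking \(L=1\) in (C.3) and (C.4) transfers the upper bounds in both directions. Because \(q<1\), a large constant \(L\) makes \(T^{-q}/L\) a small fraction of \((LT)^{-q}\), and this transfers the lower bounds. When deducing bounds on \(\mathcal I\), which does not depend on \(n\), choose \(n\) large enough that \(LT\) lies in the window. The claim about \(A\) follows from (C.1) and (C.3). ∎

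### C.2 Proof of Proposition 5

We use the Gibbs measure theorem (Bowen, 1975, Chapter 1). For a Hölder function \(\phi\) on the full shift, there are an ergodic shift-invariant law \(\nu\) and a number \(\pi\) such that

\[
\nu(x_1\cdots x_j)\asymp\exp\Big(-j\pi+\sum_{i=1}^j\phi(x_i,x_{i+1},\dots)\Big).
\]

The source is the Gibbs measure of \(\phi(x)=\log p_{x_1}(x_2,x_3,\dots)\), for which \(\pi=0\).

*The assumptions.* Over all pasts beginning with \(w\), the log-probability of a given continuation \(u\) varies by \(O(\tau^{|w|})\), uniformly in \(u\). Hence \(\varepsilon_j=O(\tau^j)\). The case \(j=0\) gives Assumption 1.

Direct calculation gives

\[
\Lambda(+)=-\log\frac{1+\beta\tau/(1-\tau)}2,\qquad
\Lambda(+-)=-2\log\frac{1-\beta\tau/(1+\tau)}2 .
\]

Their ratio is strictly monotone in \(\beta\), so it is irrational for all but countably many \(\beta\). This gives Assumption 2.

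*The exponent.* Given that \(x\) begins with \(w\), the variance of \(\sum_j\tau^jx_j\) is at most \(C\tau^{2|w|}\). It is also at least \(c\tau^{2|w|}\). Indeed, for a large fixed \(N\), the \(N\) letters after \(w\) are all \(+\) with conditional probability at least \(\rho^N\), and likewise all \(-\).

Divergence is comparable to squared distance for probability vectors bounded below. So

\[
\mathcal I(T)\asymp\sum_{w\in\mathcal C_T}P(w)\tau^{2|w|}.
\]

The Gibbs measure of \(s\phi\) satisfies \(\nu_s(w)\asymp P(w)^se^{-\pi(s)|w|}\), where

\[
\pi(s)=\lim_j\frac1j\log\sum_{|w|=j}P(w)^s .
\]

The function \(\pi\) is continuous, with \(\pi(0)=\log2\) and \(\pi(1)=0\). Choose \(s\in(0,1)\) with \(\pi(s)=\log(\tau^{-2})\). Since \(P(w)\asymp1/T\) on \(\mathcal C_T\),

\[
\mathcal I(T)\asymp T^{-(1-s)}\sum_{w\in\mathcal C_T}\nu_s(w)=T^{-(1-s)}.
\]

Thus \(q=1-s\). As \(\beta\to0\), \(\pi(s)\to(1-s)\log2\) uniformly on \([0,1]\), which gives the stated limit of \(q\). ∎

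## D Proof of the optimal-schedule theorem

Put \(\gamma=G/(4h)\). Every admissible schedule has \(T\le D\le e^{\rho n/2}\), so Corollary 6 applies with \(\delta=o(1)\). For fixed \(J\), the minimum defining \(\mathcal R_J(D)\) is attained at \(T\asymp D^{1/(1+q)}\) and has order \(D^{-q/(1+q)}\). Since \(R_t\gtrsim T^{-q}\), it suffices to consider schedules with \(T\to\infty\).

*Lower bound for all schedules.* We have \(\int_0^Tr=\sum_sB_s\le D\). By Cauchy–Schwarz and Theorem 2,

\[
\int_0^T\frac{k(T-u)}{r(u)}\,du\ge\frac1D\Big(\int_0^T\sqrt{k}\Big)^2=(1+o(1))\frac{4\gamma T}D .
\]

Hence \(R_t\ge(1-o(1))\mathcal R_4(D)\).

*The loss of a given shape.* Let \(\eta_s=\eta_*\zeta(s/t)\), so that \(T\sim\eta_*t\,\bar\zeta(0)\). Up to a factor \(1+o(1)\), the noise term equals

\[
\frac1B\sum_{s<t}\eta_s^2\,k(T-T_{s+1}).
\]

Fix \(\epsilon'>0\). For \(s/t\le1-\epsilon'\), we have \(T-T_{s+1}\sim\eta_*t\,\bar\zeta(s/t)\to\infty\) uniformly. By Theorem 2, part 3, the \(s\)-th summand is asymptotic to

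\[
\frac{\gamma\eta_*}{t}\cdot\frac{\zeta(s/t)^2}{\bar\zeta(s/t)}.
\]

For every \(s\), part 1 gives \(k(T-T_{s+1})\lesssim1/(T-T_s)\), and \(T-T_s\) has order \(\eta_*t(1-s/t)^{c+1}\). So the summands with \(s/t>1-\epsilon'\) total \(O(\eta_*\epsilon'^{\,c})\), with a constant that may depend on \(\zeta\). Letting \(\epsilon'\to0\), the noise term is asymptotic to

\[
\frac{\gamma\eta_*}B\int_0^1\frac{\zeta^2}{\bar\zeta}\sim\gamma J(\zeta)\frac TD .
\]

The minimizing horizon requires \(\eta_*\) of order \(BD^{-q/(1+q)}\le D^{-\epsilon}\), which is admissible for large \(D\). This proves part 2 of Theorem 7.

For \(\zeta(s)=1-s\) we have \(\bar\zeta(s)=(1-s)^2/2\) and \(J(\zeta)=4\). Linear decay therefore matches the lower bound, which proves part 1. ∎
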